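\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\x}{\bs{x}}
\newcommand{\y}{\bs{y}}
\newcommand{\z}{\bs{z}}
\newcommand{\tF}{\tilde F}
\DeclareMathOperator{\In}{In}

\title{Saddle Points by Comparison of Values:\\ A Short Proof for Variable Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variable elimination replaces an objective by its minimum over one block of variables. The main theorem of Gan, Chen, Yi, Chen and Wang says that local maxima of the reduced objective come from saddle points of the original one, and gives a partial converse. We prove it by comparing function values, with one chain of inequalities for each direction. The proof uses no implicit function theorem, envelope theorem or Schur complement, and it differentiates neither the reduced objective nor the inner minimizer. It applies to $C^1$ objectives whose inner problem is convex and uniquely solvable. It also identifies the only exception to the original statement: a maximum near which the reduced objective is constant comes from a local minimum.
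\end{abstract}

\section{Introduction}

In many optimization problems, one block of variables is easy to optimize once the others are fixed. The linear coefficients of a nonlinear regression model and either factor of a matrix factorization are familiar instances. If $F(\x,\y)$ is the objective and $\y$ is the easy block, variable elimination passes to the \emph{reduced objective}
\begin{equation}\label{eq:reduced}
\tF(\x)=\min_{\y}F(\x,\y)=F(\x,\y^*(\x)).
\end{equation}

\citet{gan} studied how this changes the type of a stationary point. Their main result, Theorem~5 of that paper, assumes that $F$ is $C^2$ with $\nabla^2_{\y\y}F\succ0$. With $\y_0=\y^*(\x_0)$, it makes two assertions.
\begin{itemize}
\item[(i)] A local maximum $\x_0$ of $\tF$ lifts to a saddle point $(\x_0,\y_0)$ of $F$.
\item[(ii)] If $F(\cdot,\y_0)$ has a local maximum at $\x_0$ with negative definite Hessian, then $\x_0$ is a strict local maximum of $\tF$, and $(\x_0,\y_0)$ is a saddle point of $F$.
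\end{itemize}
Here, as in their proof, a \emph{saddle point} is a stationary point that is neither a local minimum nor a local maximum.

A small example shows what a proof has to handle. Let
\begin{equation}\label{eq:example}
F(x,y)=(y-x^2)^2+\lambda x^4,\qquad\text{so that}\qquad \tF(x)=\lambda x^4 .
\end{equation}
The origin is a saddle point for $\lambda<0$ and a global minimum for $\lambda\ge0$, yet its Hessian is $\operatorname{diag}(0,2)$ for every $\lambda$. Counting eigenvalues therefore cannot prove (i). Moreover, for $\lambda=0$ the point $x=0$ is a non-strict local maximum of $\tF$ that lifts to a minimum. So (i) is false unless locally constant $\tF$ is excluded. The values of $F$ tell these cases apart at once, which suggests a question:

\medskip
\emph{Can the whole theorem be obtained by comparing values of $F$?}
\medskip

Theorem~\ref{thm:main} does this under weaker hypotheses. It proves (ii), and it proves (i) in every case in which (i) is true, including degenerate and non-strict maxima.

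Bold lower-case letters denote column vectors, bold capitals denote matrices, and $\|\cdot\|$ is the Euclidean norm. Local extrema need not be strict unless we say so.

\section{Related Work and Analysis}

\citet{golub} related the critical points and global minimizers of the full and reduced problems in separable least squares. In critical point theory, elimination appears as the saddle point reduction of \citet{amann}, and \citet{li} showed by homological methods that it preserves critical groups.

The proof of \citet{gan} draws (i) from three preliminary results. These are the transfer of stationarity (their Theorem~1), the absence of local maxima of $F$ (their Proposition~1), and the transfer of local minima (their Theorem~4, with Appendix~C for the degenerate case). The first needs a differentiable $\y^*$, supplied by the implicit function theorem. Their final step assumes that a local maximum cannot also be a local minimum, which is where the locally constant case is lost. For (ii), they identify $\nabla^2\tF$ with a Schur complement.

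The closest other work concerns minimax problems, with $-F$ as the payoff. \citet{jin} showed that local Nash equilibria are local minimax points and that local minimax points are stationary. \citet[Section~3.1]{zhang} describe local minimax points through envelope functions and, for an invertible inner Hessian, through the implicit function $\y^*$. The inequality that we use for (ii) is the one behind the passage from Nash to minimax points.

The shortest proof of (i) that we can assemble from standard results first shows that $\tF$ is differentiable, with $\nabla\tF(\x)=\nabla_{\x}F(\x,\y^*(\x))$. This takes either the implicit function theorem, or a localization of $\y^*$ followed by the envelope theorem of \citet{danskin}. It then sets this gradient to zero and excludes extrema separately. Our proof removes the differentiability result altogether. The single chain \eqref{eq:chain} below gives stationarity and also excludes a minimum, because only the sign of a difference is needed.

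The ingredients are classical. Evaluating one inner objective at the minimizer of another is Danskin's device, and the stationarity step is a variant of the first-order condition of \citet{jin}. The sphere argument in Proposition~\ref{prop:near} is standard; see \citet[Lemma~2]{hjort}. Our contribution is the short deduction and the exact form of (i). None of the results cited in this section is assumed below.

\section{Main Results}

Let $p,q\ge1$, let $U\subseteq\R^p$ be open, and suppose that
\begin{itemize}
\item[(H)] $F:U\times\R^q\to\R$ is $C^1$, and for each $\x\in U$ the function $F(\x,\cdot)$ is convex and has a unique minimizer $\y^*(\x)$.
\end{itemize}
This holds in the setting of \citet{gan}, where $U=\R^p$ and the inner minimum is attained and strictly convex. Fix $\x_0\in U$ and write
\[
\y_0=\y^*(\x_0),\qquad \z_0=(\x_0,\y_0),\qquad c=F(\z_0)=\tF(\x_0).
\]
Uniqueness of the minimizer says that
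\begin{equation}\label{eq:fiber}
F(\x_0,\y)>c\qquad\text{for all }\y\ne\y_0 .
\end{equation}

\subsection{Foundations: Locating the Inner Minimizer}

\textbf{Question 1.} \emph{Can a small change in $\x$ move the inner minimizer far away?}

\begin{proposition}[Continuity of the Inner Minimizer]\label{prop:near}
Under \textup{(H)}, $\y^*(\x)\to\y_0$ as $\x\to\x_0$.
\end{proposition}

\begin{proof}
Let $S$ be the sphere of any radius $r>0$ about $\y_0$. By \eqref{eq:fiber}, the continuous function $F(\x,\y)-F(\x,\y_0)$ is positive on the compact set $\{\x_0\}\times S$, and hence on $\{\x\}\times S$ for all $\x$ near $\x_0$. For such $\x$, the convex set $\{\y:F(\x,\y)\le F(\x,\y_0)\}$ misses $S$ and contains the segment from $\y_0$ to $\y^*(\x)$. Thus $\|\y^*(\x)-\y_0\|<r$.
\end{proof}

\subsection{Comparing Values: How Saddles and Maxima Correspond}

\textbf{Question 2.} \emph{Exactly which local maxima of $\tF$ come from saddle points?}

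\begin{theorem}[Saddle Points and Reduced Maxima]\label{thm:main}
Assume \textup{(H)}.
\begin{itemize}
\item[(i)] If $\x_0$ is a local maximum of $\tF$, then $\z_0$ is a saddle point of $F$, unless $\tF$ is constant on a neighborhood of $\x_0$. In that case $\z_0$ is a local minimum of $F$.
\item[(ii)] If $\x_0$ is a strict local maximum of $F(\cdot,\y_0)$, then $\x_0$ is a strict local maximum of $\tF$, and $\z_0$ is a saddle point of $F$.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{Proof of (i).} By \eqref{eq:fiber}, $\nabla_{\y}F(\z_0)=\bs0$ and $\z_0$ is not a local maximum. For $\x$ near $\x_0$,
\begin{equation}\label{eq:chain}
F(\x,\y^*(\x))\;\le\;c\;\le\;F(\x_0,\y^*(\x)).
\end{equation}
The left inequality is the hypothesis, and the right one holds because $\y_0$ minimizes $F(\x_0,\cdot)$. By Proposition~\ref{prop:near}, both points in \eqref{eq:chain} tend to $\z_0$ as $\x\to\x_0$.

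Suppose that $\bs a=\nabla_{\x}F(\z_0)\ne\bs0$. Then $\bs a^T\nabla_{\x}F>0$ on a ball about $\z_0$, so within that ball $F$ strictly increases in the direction $(\bs a,\bs0)$. This contradicts \eqref{eq:chain} for $\x=\x_0+t\bs a$ with small $t>0$. Hence $\z_0$ is stationary.

If $\tF$ is not constant near $\x_0$, the left inequality in \eqref{eq:chain} is strict for some $\x$ arbitrarily close to $\x_0$. So $\z_0$ is not a local minimum, and it is a saddle point. If $\tF$ is constant near $\x_0$, then $F(\x,\y)\ge\tF(\x)=c$ near $\z_0$, so $\z_0$ is a local minimum.

\medskip
\textbf{Proof of (ii).} For $\x\ne\x_0$ near $\x_0$,
\begin{equation}\label{eq:converse}
\tF(\x)\;\le\;F(\x,\y_0)\;<\;c .
\end{equation}
Thus $\x_0$ is a strict local maximum of $\tF$, and $\z_0$ is a saddle point by (i).
\end{proof}

\begin{remark}
A stationary point with negative definite Hessian is a strict local maximum, by the second-derivative test. Part (ii) therefore contains both conclusions of Theorem~5(ii) of \citet{gan}. If ``local maximum'' in their Theorem~5(i) is read strictly, part (i) contains it with no exception. If it is read non-strictly, part (i) proves every true instance and refutes the rest.
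\end{remark}

\subsection{A Complementary Viewpoint: Hessian Inertia}

The proof of the main theorem is complete. \citet[Section~3.3]{gan} also compare the inertias of the two Hessians, where $\In(\cdot)$ lists the numbers of positive, negative and zero eigenvalues. For completeness we derive that identity too. The argument is the classical congruence behind the formula of \citet{haynsworth}, and the Schur complement need not be computed. Only here do we use the implicit function theorem.

\begin{proposition}[Inertia Identity]\label{prop:inertia}
Assume \textup{(H)}, and suppose that $F$ is $C^2$ and $\bs D=\nabla^2_{\y\y}F(\z_0)\succ0$. Then $\tF$ is $C^2$ near $\x_0$, and
\[
\In\nabla^2F(\z_0)=\In\nabla^2\tF(\x_0)+(q,0,0).
\]
\end{proposition}

\begin{proof}
By (H), $\y^*(\x)$ is the only solution of $\nabla_{\y}F(\x,\y)=\bs0$. Since $\bs D$ is invertible, the implicit function theorem makes $\y^*$ a $C^1$ map near $\x_0$. Let $\bs J$ be its Jacobian at $\x_0$. The chain rule gives
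\[
\nabla F(\x,\y^*(\x))=\begin{pmatrix}\nabla\tF(\x)\\ \bs0\end{pmatrix},
\]
so $\tF$ is $C^2$ near $\x_0$. Differentiating this identity at $\x_0$ gives the first block column in
\[
\bs P^T\,\nabla^2F(\z_0)\,\bs P=\begin{pmatrix}\nabla^2\tF(\x_0)&*\\ \bs0&\bs D\end{pmatrix},
\qquad
\bs P=\begin{pmatrix}\bs I&\bs0\\ \bs J&\bs I\end{pmatrix}.
\]
The left side is symmetric, so the block $*$ vanishes. Since $\bs P$ is invertible, the claim follows from Sylvester's law that congruent symmetric matrices have the same inertia.
\end{proof}

\section{Example: Non-convex Matrix Factorization}

Non-strict maxima occur in the principal example of \citet{gan}, so it matters that Theorem~\ref{thm:main} covers them. For a nonzero $\bs M\in\R^{d_1\times d_2}$, let
\[
F(\bs X,\bs Y)=\tfrac12\|\bs X\bs Y^T-\bs M\|_F^2,\qquad \bs X\in U,\quad \bs Y\in\R^{d_2\times r},
\]
where $U$ is the open set of $d_1\times r$ matrices of rank $r\ge1$. The inner problem is a full-rank least squares problem, so (H) holds. If $\bs\Pi_{\bs X}$ is the orthogonal projector onto the column space of $\bs X$, then
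\[
\bs Y^*(\bs X)=\bs M^T\bs X(\bs X^T\bs X)^{-1},\qquad
\tF(\bs X)=\tfrac12\|\bs M\|_F^2-\tfrac12\|\bs\Pi_{\bs X}\bs M\|_F^2 .
\]
Hence $\tF(\bs X)\le\frac12\|\bs M\|_F^2$, with equality exactly when $\bs X^T\bs M=\bs0$.

Any $\bs X_0\in U$ with $\bs X_0^T\bs M=\bs0$ is thus a global maximum of $\tF$. It is never strict, because rescaling $\bs X_0$ leaves $\tF$ unchanged. Now let $\bs u$ be a nonzero column of $\bs M$, let $\bs e_1$ be the first coordinate vector of $\R^r$, and put $\bs X_t=\bs X_0+t\bs u\bs e_1^T$. For small $t\ne0$ we have $\bs X_t\in U$ and $\bs X_t^T\bs M=t\bs e_1\bs u^T\bs M\ne\bs0$. So $\tF$ is not constant near $\bs X_0$, and Theorem~\ref{thm:main}(i) recovers the known fact that $(\bs X_0,\bs0)$ is a saddle point.

\section{Conclusion}

The correspondence between reduced maxima and saddle points follows from the comparisons \eqref{eq:chain} and \eqref{eq:converse}. Beyond these, the proof uses the compactness of a sphere, the convexity of a sublevel set, and the fact that a function with positive derivative increases. It treats degenerate and non-strict maxima along with the others, and shows that local constancy of the reduced objective is the only obstruction.

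\appendix
\section{The Role of the Hypotheses}

In each example below, $p=q=1$ and $0$ is a local maximum of $\tF$ near which $\tF$ is not constant. One part of (H) fails, and no saddle point lies above $0$.

\medskip\noindent
\textbf{1. Convexity.} Let $F=(x^2+y^2)(1-xy)^2-x^4$. The inner minimizer is unique: it is $1/x$ for $x\ne0$ and $0$ for $x=0$. Hence $\tF=-x^4$. Near the origin $F\ge\frac12(x^2+y^2)-x^4\ge0$, so the origin is a local minimum.

\medskip\noindent
\textbf{2. Uniqueness.} Let $F=x^2\big((1-xy)^2-x^2\big)$. This is convex in $y$, and again $\tF=-x^4$. Every $y_0$ minimizes $F(0,\cdot)\equiv0$. The second factor is positive near $(0,y_0)$, so each of these points is a local minimum.

\medskip\noindent
\textbf{3. Continuous differentiability.} Let $F=x-2\sqrt{|x|}\,y+y^2$. This is continuous and strictly convex in $y$, with $y^*(x)=\sqrt{|x|}$ and $\tF=x-|x|$. It is differentiable at the origin, but its gradient there is $(1,0)^T$.

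\end{document}
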